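# Exponential Border Pursuit: Super-Resolution Phase Retrieval from a Near-Linear Number of Fourier Magnitudes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Fourier phase retrieval asks for the positions and amplitudes of $k$ point sources, given magnitudes of their Fourier transform. Without masks or a reference, the published efficient methods with guarantees first compute the autocorrelation, which takes order $k^2$ samples. We give a deterministic polynomial-time method, exponential border pursuit (EBP), that avoids this cost. For sources in $[0,1]$ at mutual distance at least $\Delta$, it needs only $O(\Delta^{-1}\log n)$ low-frequency magnitudes. Here $n$ bounds the dynamic range and quantifies a genericity condition on a few outermost sources. For evenly spread sources the count is $O(k\log n)$, which is optimal up to the logarithm. The guarantee is worst-case, off the grid, and valid for complex amplitudes. We also go below $k^2$ samples in every fixed dimension. The results require exact or exponentially accurate data.

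## 1. Introduction

Consider point sources with positions $0\le t_1<\dots<t_k\le 1$ and amplitudes $x_j\in\mathbb C$. We wish to recover them from $m$ values of

$$
y(\omega)=\Big|\sum_{j=1}^k x_j e^{\mathrm i\omega t_j}\Big|, \tag{1}
$$

up to translation, conjugate reflection and a global phase. This is the basic model for far-field imaging of stars or atoms (Millane, 1990). If the phases are known, Prony's method needs $2k$ samples, and $\Delta$-separated sources are recovered stably from $O(1/\Delta)$ low frequencies (Candès & Fernandez-Granda, 2014; Moitra, 2015).

Losing the phases has so far meant squaring the number of samples. Moravec et al. (2007) recover the autocorrelation of a $k$-sparse vector in $\mathbb C^n$ from order $k^2\log n$ random Fourier magnitudes. Ohlsson & Eldar (2014) give uniqueness conditions with $2(k^2-k+1)$ magnitudes. Jaganathan et al. (2017) recover random sparse vectors from their whole autocorrelation. Off the grid, Beinert & Plonka (2017) recover every signal with distinct differences $t_i-t_j$ and $|x_1|\ne|x_k|$ from

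$$
m=\tfrac32k(k-1)+1 \tag{2}
$$

magnitudes. Later noise-tolerant and multivariate methods remain quadratic (Baechler et al., 2019; Beinert & Rezaei, 2023). Linear counts are known when masks can be designed (Yapar et al., 2015; Pedarsani et al., 2017), but masks change the experiment.

A quadratic barrier also appears with Gaussian measurements, and there it is known what removes it. The exponential spectral pursuit (ESP) of Xu et al. (2024) produces a good initial estimate from

$$
m=O\Big(\frac{\|\mathbf x\|^2}{|x_{\max}|^2}\,k\log n\Big) \tag{3}
$$

samples. It reads the support from one large column of $\mathbf x\mathbf x^*$, so it is near-optimal when one entry dominates. Later work treats more energy profiles (Xu et al., 2025a;b), but all these bounds return to $k^2\log n$ for flat signals.

We observe that, for Fourier data, *a dominant column can be created after the measurements are taken*. Filtering the samples of $y^2$ multiplies the entry $x_i\bar x_j$ by a weight that grows exponentially in $t_i-t_j$. A few rows and columns at the border of $\mathbf x\mathbf x^*$ then dominate, whatever the amplitudes are. They have only $O(k)$ entries, and they determine the rest of the matrix because it has rank one. Alternating between these two facts gives a contraction. The resulting method, EBP, recovers $\Delta$-separated sources with generic ends from

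$$
m=O(\Delta^{-1}\log n) \tag{4}
$$

magnitudes. When $\Delta$ is of order $1/k$, this is $O(k\log n)$, including for 0-1 signals.

To our knowledge, this is the first efficient worst-case guarantee for (1) with a subquadratic number of samples. It uses no randomness, grid or positivity. The frequencies can be *any* $m$ distinct points of $[-m/20,m/20]$. For densely packed separated sources in two and three dimensions, we obtain $O(k^{5/4}\log n)$ and $O(k^{4/3}\log n)$ samples, and near-linear counts when the sources fill a cube or are placed at random.

Section 2 describes the algorithm. Section 3 analyzes its steps and discusses the hypotheses. Section 4 treats higher dimensions, and Section 5 concludes. Complete proofs are in the appendices.

## 2. Algorithm

Write $\tau_{ij}=t_i-t_j\in[-1,1]$ for the *lag* of the pair $(i,j)$, and $X_{ij}=x_i\bar x_j$ for its coefficient. Thus $y(\omega)^2=\sum_{i,j}X_{ij}e^{\mathrm i\omega\tau_{ij}}$. A tilde marks an estimate, and $a\approx b$ means $|a-b|<1/(2n)$. Norms are Euclidean or spectral.

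The algorithm takes parameters $n,w,p,q$, which describe the signal class in Definition 3.1. It does not need $k$. Set

$$
Q=2pq,\quad K=n^{C_0Q},\quad M=\Big\lceil\frac{56Q}{w}\Big\rceil,\quad \eta=\Big\lceil\frac{8\log K}{w}\Big\rceil,\quad N=M+6\eta. \tag{5}
$$

We will have $n\ge2$ and $1/n\le w\le1$, so $N=O(n\log K)$. We can therefore fix the absolute constant $C_0$ so that

$$
K\ge(100nN)^4\qquad\text{and}\qquad K\ge2^{Q/2}(20n)^{2Q}. \tag{6}
$$

Define the weight $W(s)=(1+\sin(s/4))^{6\eta}$. Direct differentiation gives

$$
\eta\le W'(s)/W(s)\le2\eta\qquad\text{for }|s|\le1.1. \tag{7}
$$

In particular, decreasing a lag by $w$ divides its weight by at least $K^8$.

Expand $W(s)=\sum_{|a|\le6\eta}\alpha_ae^{\mathrm ias/4}$, where $\sum_a|\alpha_a|\le2^{6\eta}$. From the samples $y_\ell=y(\ell/4)$, $|\ell|\le N$, we compute

$$
b_\ell:=\sum_a\alpha_ay_{\ell+a}^2=\sum_{i,j}X_{ij}W(\tau_{ij})e^{\mathrm i\ell\tau_{ij}/4},\qquad|\ell|\le M. \tag{8}
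$$

EBP maintains a list of predicted terms $(\tilde\tau,\tilde X)$ and an error level $\nu$. These define a residual and a spectrum:

$$
r_\ell=b_\ell-\sum_{\text{list}}\tilde X\,W(\tilde\tau)e^{\mathrm i\ell\tilde\tau/4},\qquad \mathbf L=(r_{\ell-\ell'})_{\ell,\ell'=0}^M. \tag{9}
$$

Put $\mu=(M+1)\nu$, $\theta=K^6\nu$ and $\boldsymbol\phi(s)=(e^{\mathrm i\ell s/4})_{\ell=0}^M$. Let $\mathbf v(s)$ attain the minimum in

$$
G(s):=\min_{\mathbf v}\big\{\|\boldsymbol\phi(s)-\mathbf L\mathbf v\|^2+\mu^2\|\mathbf v\|^2\big\}
=\mu^2\boldsymbol\phi(s)^*(\mathbf L\mathbf L^*+\mu^2\mathbf I)^{-1}\boldsymbol\phi(s). \tag{10}
$$

---

**Algorithm 1: Exponential Border Pursuit**

**Input:** samples $y_\ell$ for $|\ell|\le N$, parameters $n,w,p,q$, and accuracy $\delta\in(0,1]$.

Start with an empty list and $\nu=KW(1)$. Repeat the following steps.

**Step 1.** Find the local minimizers of $G$ on $[-1,1]$ with $2G\le K^{-4}$. Group them by the relation $\approx$, and keep a point $\tilde\tau$ with least $G$ in each group. Call it *visible* if $W(\tilde\tau)\ge2\theta$. Give each visible point the coefficient
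$$\tilde X=\big(W(\tilde\tau)\,\boldsymbol\phi(\tilde\tau)^*\mathbf v(\tilde\tau)\big)^{-1}.$$

**Step 2.** If fewer than two points are visible, set $\mathcal C=\mathcal R=\emptyset$. Otherwise name the two largest $\tilde\tau_{k1}>\tilde\tau_{k2}$, and let $\tilde g$ be their difference. Call a visible point *ripe* if $\tilde\tau>1/(2n)$ and $W(\tilde\tau-\tilde g)\ge8\theta$.

- Let $\mathcal C$ contain the ripe $\tilde\tau$ for which $\tilde\tau-\tilde g\approx$ some visible point.
- Let $\mathcal R$ contain the ripe $\tilde\tau$ for which no $c\in\mathcal C\setminus\{\tilde\tau_{k1}\}$ makes $\tilde\tau+\tilde\tau_{k1}-c\approx$ some visible point.

If $\nu\le\delta K^{-7}W(-1)$, go to Output.

**Step 3.** Replace the list by the terms
$$\tilde\tau_{ij}=\tilde\tau_{i1}+\tilde\tau_{kj}-\tilde\tau_{k1},\qquad \tilde X_{ij}=\tilde X_{i1}\tilde X_{kj}/\tilde X_{k1},$$
over all $\tilde\tau_{i1}\in\mathcal C$ and $\tilde\tau_{kj}\in\mathcal R$ that are both smaller than $\tilde\tau_{k2}-2w$. Halve $\nu$.

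**Output:** Sort $\mathcal C$ as $\tilde\tau_{21}<\dots<\tilde\tau_{k1}$. Return the positions $0,\tilde\tau_{21},\dots,\tilde\tau_{k1}$ and the amplitudes $z_1=|\tilde X_{k1}\tilde X_{21}/\tilde X_{k2}|^{1/2}$ and $z_i=\tilde X_{i1}/z_1$ for $i\ge2$.

---

The three steps have the following roles.

1) **Step 1** locates the largest lags that remain in the residual. There are too few samples to resolve all $k^2$ lags. The list removes enough of them that only border entries of $\mathbf x\mathbf x^*$ stand above the error level.

2) **Step 2** identifies which of these lags come from the first column ($\mathcal C$) and which from the last row ($\mathcal R$).

3) **Step 3** predicts interior entries from that column and row. Each predicted entry has a much smaller weight than the entries used to predict it, so the error decreases.

Several ingredients have earlier sources. Reading the signal from a dominant column is the idea of ESP. Exponential weighting is a classical way to make a sequence minimum-phase (Oppenheim & Schafer, 1975). Reconstruction from the largest lags inward appears in Fienup (1983) and Skiena et al. (1990). The test defining $\mathcal C$ is the intersection step of Jaganathan et al. (2017). These three reconstruction methods start from the full autocorrelation. The function (10) is a regularized spectral estimator in the family of Capon (1969), Schmidt (1986) and Colton & Kirsch (1996). Our contribution is the weighted iteration, which uncovers the autocorrelation and factors it at the same time.

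## 3. Main results

### 3.1. Preliminaries

**Definition 3.1.** Let $k\ge3$, $n\ge2$ and $1/n\le w\le1$, and let $p,q$ be positive integers. Put $g=\min\{t_2-t_1,\,t_k-t_{k-1}\}$. An index $j$ is *outer* if $t_j$ is within $g+3w$ of $t_1$ or $t_k$. The signal is *admissible* if the following hold.

- **(A1)** $1/n\le|x_j|\le1$ for all $j$.
- **(A2)** Every closed interval of length $w$ contains at most $q$ sources, and at most $p$ indices are outer.
- **(A3)** If $I\ne J$ are multisets of three indices and at least two members of $I$ are outer, then $\big|\sum_{i\in I}t_i-\sum_{j\in J}t_j\big|\ge1/n$.

Outer indices are among the first and the last $3q+1$, so $p=6q+2$ is always valid. Condition (A3) implies that the sources are $1/n$-separated, so $k\le n+1$. With $I=\{1,1,k\}$ and $J=\{1,2,k-1\}$, it also shows that the two end gaps differ. Using the ambiguities of (1), we assume from now on that

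$$
t_1=0,\qquad g=t_2-t_1<t_k-t_{k-1},\qquad x_1>0. \tag{11}
$$

Then $1$, $2$ and $k$ are outer, and the two largest lags are $\tau_{k1}$ and $\tau_{k2}=\tau_{k1}-g$. An estimate is *$\delta$-accurate* if it has $k$ sources and each position and amplitude is within $\delta$ of its value under (11).

Call $(i,j)$ a *border pair* if $i$ or $j$ is outer, and an *inner pair* otherwise.

**Definition 3.2.** A list indexed by a set $E$ of pairs is *$\nu$-good* if $E$ has no pair with $i=k$ or $j\in\{1,2\}$, and

$$
\Big|r_\ell-\sum_{\text{border }(i,j)\notin E}X_{ij}W(\tau_{ij})e^{\mathrm i\ell\tau_{ij}/4}\Big|\le\nu\qquad\text{for }|\ell|\le M. \tag{12}
$$

We write $\mathcal T$ for the set of lags in this sum.

The next three propositions concern one round of EBP, applied to an admissible signal and a $\nu$-good list.

### 3.2. Step 1: Peak search

**Proposition 3.3.** *The visible points estimate distinct lags of $\mathcal T$, which we also call visible. A visible lag $\tau$ with coefficient $X$ satisfies*

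$$
\max\big\{|\tilde\tau-\tau|,\ |\tilde X/X-1|\big\}\le\frac{K^5\nu}{W(\tau)}\le\frac1K. \tag{13}
$$

*A lag $\tau\in\mathcal T$ is visible if $W(\tau)\ge4\theta$, or if it exceeds a visible lag.*

*Sketch of proof.* An interval of length $w$ contains at most $Q$ border lags. A polynomial of degree $M$ and norm at most $K$ can therefore isolate any one of them. This makes $G$ small at heavily weighted lags and large away from $\mathcal T$. The error at each lag is inversely proportional to that lag's own weight, which is what Step 3 needs. See Appendix A.1.

### 3.3. Step 2: Row and column recovery

**Proposition 3.4.** *Each element of $\mathcal C$ estimates a lag $\tau_{i1}$ with $i>1$, and each element of $\mathcal R$ estimates a lag $\tau_{kj}$ with $j<k$. Every lag $\tau$ of either form with $W(\tau-g)\ge16\theta$ appears in the corresponding set.*

*Sketch of proof.* The two tests detect the identities $\tau_{i1}-g=\tau_{i2}$ and $\tau_{ij}+\tau_{k1}-\tau_{i1}=\tau_{kj}$. Condition (A3) rules out misleading coincidences. See Appendix A.2.

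### 3.4. Step 3: Rank-one completion

**Proposition 3.5.** *If the computed $b_\ell$ differ from the right-hand side of (8) by at most $\nu/4$, then the list produced by Step 3 is $(\nu/2)$-good.*

*Sketch of proof.* A predicted lag lies at least $w$ below the lags used to predict it. This gains a factor $K^8$, while (13) loses only $K^5$. The inner pairs that are not yet predicted have negligible weight. See Appendix A.3.

### 3.5. Exact recovery via EBP

As is usual for Prony-type methods, running time counts arithmetic operations, evaluations of elementary functions and univariate root finding.

**Theorem 3.6.** *For every admissible signal and every $\delta\in(0,1]$, EBP returns a $\delta$-accurate estimate from the*

$$
2N+1=O\Big(\frac{pq}{w}\log n\Big)
$$

*magnitudes $y(\ell/4)$, $|\ell|\le N$. Its running time is polynomial in $N$ and $\log(1/\delta)$. The conclusion still holds if each $y_\ell^2$ has an arbitrary error of size at most $\delta e^{-2N}$.*

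The number of samples does not depend on $\delta$. With exact data, the frequencies need not be equally spaced.

**Theorem 3.7.** *Let $m\ge5N$, and fix any $m$ distinct frequencies in $[-m/20,m/20]$. Every admissible signal can be recovered to any accuracy $\delta$ from its exact magnitudes at these frequencies, deterministically and in time polynomial in $m$ and $\log(1/\delta)$.*

**Corollary 3.8.** *Let the sources be at mutual distance at least $\Delta$, and take $w=\Delta/3$ and $n\ge3/\Delta$.*

1. *Under (A1) and (A3), $O(\Delta^{-1}\log n)$ magnitudes suffice.*
2. *Start from any such configuration in $[\Delta,1-\Delta]$. Move its first four and last four sources independently and uniformly by at most $\varepsilon\le\Delta/4$. With probability at least $1-64k^4/(n\varepsilon)$, the result satisfies (A3), and the same sample bound holds for all amplitudes obeying (A1).*

### 3.6. Discussion

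**Sampling complexity.** Suppose $\Delta$ is of order $1/k$ and $n=k^{O(1)}$. Then Corollary 3.8 replaces (2) by $O(k\log k)$. Modulo its ambiguities, the signal has $3k-2$ real parameters. By invariance of domain, fewer than $3k-2$ magnitudes cannot determine all signals in an open set. Our count is therefore optimal up to the logarithm.

A sparse vector in $\mathbb C^n$ corresponds to positions in $\frac1n\mathbb Z$. For an evenly spread support, we obtain the rate $k\log n$ without the factor $\|\mathbf x\|^2/|x_{\max}|^2$ of (3).

**The hypotheses.** Some genericity is necessary. Equally spaced sources can have $2^{k-2}$ inequivalent solutions even when all of $y$ is known (Beinert & Plonka, 2015). Condition (A3) involves triple sums, but it only asks that the ends be generic relative to the rest. The inner sources may form an exact lattice, which (2) does not allow. On the other hand, (2) needs no density assumption, while our bound grows to $O(k^2\log n)$ for heavily clustered sources.

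**Limitations.** EBP needs $O(N+\log(1/\delta))$ accurate bits per sample, and we prove no guarantee at practical noise levels. The method uses the two ends of the support, so it does not apply to periodic data. It also says nothing about the gap for Gaussian measurements, where there is evidence of hardness in the noisy case (Brennan & Bresler, 2020).

## 4. Higher dimensions

Now let $\mathbf t_j\in[0,1]^d$ and $y(\boldsymbol\omega)=|\sum_jx_je^{\mathrm i\langle\boldsymbol\omega,\mathbf t_j\rangle}|$, with $d$ fixed and $n\ge k\ge3$. Call the positions *generic* if the sums over any two different multisets of three positions are at least $1/n$ apart. Constants in this section may depend on $d$ and on the constant $A$ below.

**Theorem 4.1.** *Assume (A1). In each case below, one can choose $m$ frequencies on $d+1$ random lines, independently of the signal, with the following property. With probability at least $0.9$, the exact magnitudes at these frequencies give the signal to any accuracy $\delta$, up to its ambiguities, in time polynomial in $m$ and $\log(1/\delta)$.*

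- **(a)** *The positions are generic and at mutual distance at least $\Delta\in[1/n,1]$. Then $m=O(\Delta^{-(3d-1)/2}\log n)$.*
- **(b)** *In addition to (a), every point of the cube is within $A\Delta$ of a source. Then $m=O(k\log n)$.*
- **(c)** *The positions are independent with densities at most $A$, and $n\ge Ck^6$ for a large constant $C$. Then $m=O(k\log k\log n)$. Here the probability includes the positions.*

If $\Delta$ is of order $k^{-1/d}$, case (a) gives $O(k^{3/2-1/(2d)}\log n)$ samples. For $n=k^{O(1)}$ this is subquadratic in every dimension. The proof applies Theorem 3.6 to projections. Its main point is that few separated points can be nearly extreme in a random direction (Lemma B.3).

## 5. Conclusion

A dominant entry is what makes ESP sample-optimal. For Fourier measurements, exponential weighting supplies the same advantage to flat signals. The resulting algorithm recovers every evenly spread signal with generic ends from $O(k\log n)$ unmasked magnitudes, off the grid and in polynomial time.

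Two questions remain open. Can the same worst-case class be recovered from a near-linear number of low frequencies under inverse-polynomial noise? Can arbitrarily clustered sources be recovered efficiently from $o(k^2)$ magnitudes?

## A. Proofs of propositions and theorems

We repeatedly use (6) to absorb small powers of $n$, $k$ and $N$ into $K$. By (7), changing an argument by at most $3/K$ changes $W$ by a factor of at most $2$.

### A.1. Proof of Proposition 3.3

By Lemma B.1, $\mathcal T$ is $1/n$-separated and has at most $Q$ points in any interval of length $w$. Each nonzero lag of $\mathcal T$ comes from a single pair. The coefficient at lag $0$ is a sum of terms $|x_i|^2$ that includes $|x_1|^2$. The weighted coefficient $\lambda_\tau=XW(\tau)$ therefore satisfies $|\lambda_\tau|\ge W(\tau)/n^2$ for every $\tau\in\mathcal T$.

Set $\mathbf H=\sum_{\tau\in\mathcal T}\lambda_\tau\boldsymbol\phi(\tau)\boldsymbol\phi(\tau)^*$. By (12), $\|\mathbf L-\mathbf H\|\le\mu$, and hence

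$$
\|\boldsymbol\phi(s)-\mathbf H\mathbf v(s)\|\le\|\boldsymbol\phi(s)-\mathbf L\mathbf v(s)\|+\mu\|\mathbf v(s)\|\le\sqrt{2G(s)}. \tag{14}
$$

Let $\mathbf u_s$ be the vector given by Lemma B.2.

*Lower bound on $G$.* For $s\notin\mathcal T$, we have $\mathbf u_s^*\mathbf H=0$ and $\mathbf u_s^*\boldsymbol\phi(s)=1$. So (14) gives $1\le\|\mathbf u_s\|\sqrt{2G(s)}$. Consequently, for all $s\in[-1,1]$,

$$
\min\{1,\ n\operatorname{dist}(s,\mathcal T)\}\le K\sqrt{2G(s)}. \tag{15}
$$

Every point with $2G\le K^{-4}$ is thus within $1/(Kn)$ of $\mathcal T$. It follows that the groups in Step 1 correspond to distinct lags.

*Upper bound on $G$.* Let $\tau\in\mathcal T$ have $W(\tau)\ge\theta$, and put

$$
\zeta=\mu/|\lambda_\tau|\le K\nu/W(\tau)\le K^{-5}.
$$

The vector $\mathbf v=\mathbf u_\tau/\lambda_\tau$ satisfies $\mathbf H\mathbf v=\boldsymbol\phi(\tau)$ and $\mu\|\mathbf v\|\le K\zeta$. Using it in (10) gives $\sqrt{2G(\tau)}\le2K\zeta\le K^{-2}$.

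By (15), a minimizer of $G$ over $\{s\in[-1,1]:|s-\tau|\le1/(4n)\}$ lies within $1/(Kn)$ of $\tau$. It is therefore a local minimizer on $[-1,1]$. So Step 1 keeps a point $\tilde\tau$ for this lag, and $G(\tilde\tau)\le G(\tau)$. With $\mathbf v=\mathbf v(\tilde\tau)$, equations (10) and (15) give

$$
\sqrt{2G(\tilde\tau)}\le2K\zeta,\qquad|\tilde\tau-\tau|\le K^2\zeta,\qquad|\lambda_\tau|\,\|\mathbf v\|\le\sqrt2K. \tag{16}
$$

*The coefficient.* The map $\boldsymbol\phi$ is $M^2$-Lipschitz, and $\mathbf u_\tau^*\mathbf H=\lambda_\tau\boldsymbol\phi(\tau)^*$. By (14) and (16),

$$
\begin{aligned}
|1-\lambda_\tau\boldsymbol\phi(\tilde\tau)^*\mathbf v|
&\le|\mathbf u_\tau^*(\boldsymbol\phi(\tau)-\mathbf H\mathbf v)|+|\lambda_\tau|\,\|\boldsymbol\phi(\tilde\tau)-\boldsymbol\phi(\tau)\|\,\|\mathbf v\|\\
&\le K(2K\zeta+M^2K^2\zeta)+\sqrt2M^2K^3\zeta\\
&\le3M^2K^3\zeta .
\end{aligned}
$$

Also, $|\log(W(\tau)/W(\tilde\tau))|\le2\eta K^2\zeta$. Since

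$$
\frac{\tilde X}{X}=\frac{W(\tau)}{W(\tilde\tau)}\cdot\frac1{\lambda_\tau\boldsymbol\phi(\tilde\tau)^*\mathbf v},
$$

we obtain $|\tilde X/X-1|\le20N^2K^3\zeta\le K^4\zeta$. This proves (13) whenever $W(\tau)\ge\theta$.

*Visibility.* A visible point has $W(\tau)\ge W(\tilde\tau)/2\ge\theta$, so (13) applies to it. If $W(\tau)\ge4\theta$, then $\tau$ is found and $W(\tilde\tau)\ge2\theta$. Finally, let $\tau'\in\mathcal T$ exceed a visible lag $\tau$. Then $W(\tau')\ge\theta$, so $\tau'$ is found. Separation gives $\tilde\tau'>\tilde\tau$, so $\tau'$ is visible. ∎

### A.2. Proof of Proposition 3.4

By Definition 3.2, all lags $\tau_{i1}$, $\tau_{i2}$ and $\tau_{kj}$ lie in $\mathcal T$.

If fewer than two points are visible, then $W(\tau_{k2})<4\theta$. Every lag has $\tau-g\le\tau_{k2}$, so there is nothing to prove. Otherwise the two largest visible points estimate $\tau_{k1}$ and $\tau_{k2}$. Proposition 3.3 then gives three facts.

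- A ripe lag is positive and has $W(\tau-g)\ge4\theta$.
- A positive lag of $\mathcal T$ with $W(\tau-g)\ge16\theta$ is ripe.
- A lag of $\mathcal T$ that exceeds a ripe lag is ripe.

Each test in Step 2 involves four estimates, with total error at most $4/K<1/(2n)$. It accepts exact identities and rejects discrepancies of size at least $1/n$. Let $\tau_{ij}$ be a ripe lag, so that $(i,j)$ is a border pair with $i>j$.

*The column.* If $j=1$, then $\tau_{i1}-g=\tau_{i2}$ has weight at least $4\theta$. It is visible, so $\tau_{i1}$ enters $\mathcal C$.

If $j\ge2$, then for any pair $(i',j')$,

$$
\tau_{ij}-g-\tau_{i'j'}=(t_1+t_i+t_{j'})-(t_2+t_j+t_{i'}).
$$

One of these triples has two outer indices. If the triples were equal, then $i'=1$ and hence $i\in\{2,j\}$. This contradicts $i>j\ge2$. So (A3) applies, and $\tau_{ij}$ does not enter $\mathcal C$.

*The row.* If $i\ne k$, then $\tau_{i1}\ge\tau_{ij}$ is ripe. It lies in $\mathcal C$ and differs from $\tau_{k1}$. The lag $\tau_{ij}+\tau_{k1}-\tau_{i1}=\tau_{kj}$ exceeds $\tau_{ij}$, so it is visible. Thus $\tau_{ij}$ does not enter $\mathcal R$.

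If $i=k$, then for any $a\ne k$ and any $(i',j')$,

$$
\tau_{kj}+\tau_{k1}-\tau_{a1}-\tau_{i'j'}=(2t_k+t_{j'})-(t_j+t_a+t_{i'}).
$$

The second triple contains $k$ at most once. So (A3) applies, and $\tau_{kj}$ enters $\mathcal R$. ∎

### A.3. Proof of Proposition 3.5

Let $E'$ index the new list. Since $2/K\le w$, each $(i,j)\in E'$ has $\tau_{i1},\tau_{kj}<\tau_{k2}-w$. Equivalently,

$$
t_k-t_i>g+w\qquad\text{and}\qquad t_j-t_1>g+w. \tag{17}
$$

In particular, $i\ne k$ and $j\notin\{1,2\}$. It remains to check (12). We use the identity

$$
\tau_{ij}=\tau_{i1}-(t_j-t_1)=\tau_{kj}-(t_k-t_i). \tag{18}
$$

*Predicted pairs.* Let $(i,j)\in E'$, and put

$$
\varepsilon_{ij}=\frac{K^5\nu}{\min\{W(\tau_{i1}),W(\tau_{kj})\}}\le\frac1K.
$$

The formulas of Step 3 are exact for the true values. So (13) gives $|\tilde\tau_{ij}-\tau_{ij}|\le3\varepsilon_{ij}$ and $|\tilde X_{ij}/X_{ij}-1|\le4\varepsilon_{ij}$.

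The logarithmic derivative of $W(s)e^{\mathrm i\ell s/4}$ has modulus at most $N$. The predicted term therefore has relative error at most $10N\varepsilon_{ij}$. By (7), (17) and (18),

$$
W(\tau_{ij})\le K^{-8}\min\{W(\tau_{i1}),W(\tau_{kj})\}.
$$

Since $|X_{ij}|\le1$, the absolute error of the term is at most $10NK^{-3}\nu\le K^{-2}\nu$.

*Inner pairs that are not predicted.* An inner pair has $t_k-t_i>g+3w$ and $t_j-t_1>g+3w$. If $\tau_{i1}$ and $\tau_{kj}$ appear in $\mathcal C$ and $\mathcal R$, both pass the size test of Step 3.

So if $(i,j)\notin E'$, Proposition 3.4 shows that $W(\tau-g)<16\theta$ for some $\tau\in\{\tau_{i1},\tau_{kj}\}$. By (18), $\tau_{ij}<\tau-g-w$. The omitted term thus has modulus at most $16\theta K^{-8}=16K^{-2}\nu$.

There are at most $k^2$ pairs. Including the error in $b_\ell$, the left-hand side of (12) is at most $16k^2K^{-2}\nu+\nu/4\le\nu/2$. ∎

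### A.4. Proof of Theorem 3.6

We have $K^8\le e^\eta$ and $e^{-2\eta}\le W(-1)\le W(1)\le e^{2\eta}$. Every level used by the algorithm therefore satisfies

$$
\nu\ge\tfrac12\delta K^{-7}W(-1)\ge\tfrac12\delta e^{-3\eta}.
$$

Measurement errors change $b_\ell$ by at most $2^{6\eta}\delta e^{-2N}$. This is at most $\nu/4$ because $N\ge6\eta$.

The inner pairs contribute at most $k^2W(1)$ to (8), so the empty list is good at the initial level $KW(1)$. By Proposition 3.5 and induction, the list is $\nu$-good in every round.

In the last round, $16\theta\le W(-1)$. By Proposition 3.4, $\mathcal C$ then estimates exactly $\tau_{21},\dots,\tau_{k1}$. By (13), all lag errors and relative coefficient errors are at most $\delta K^{-2}$. Under (11),

$$
t_i=\tau_{i1},\qquad x_1^2=|X_{k1}X_{21}/X_{k2}|,\qquad x_i=X_{i1}/x_1.
$$

The output is therefore $\delta$-accurate.

There are $O(\eta+\log(1/\delta))$ rounds. Each inverts a matrix of order $M+1$ and finds the critical points of a trigonometric polynomial of degree at most $M$. The remaining work is polynomial in $k$ and $M$, and $k\le2q/w\le M$. The sample count follows from (5). ∎

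### A.5. Proof of Theorem 3.7

Let $\Pi$ denote Lagrange interpolation at the $m$ frequencies, and let $B=[-m/20,m/20]$. For a smooth real function $F$, the remainder formula gives

$$
\sup_B|F-\Pi F|\le\frac{(m/10)^m}{m!}\sup_B|F^{(m)}|\le e^{-m}\sup_B|F^{(m)}|. \tag{19}
$$

Since $m\ge5N$, the interval $B$ contains all the points $\ell/4$ with $|\ell|\le N$. Since $k^2\le K\le e^N$, we also have $6k^2me^{-m}\le\frac12e^{-2N}$.

First take $F=y^2$, for which $|F^{(m)}|\le k^2$. Applying Theorem 3.6 to the values of $\Pi F$ gives a $1$-accurate estimate.

Now suppose that we have an $\varepsilon$-accurate output of EBP, with $\varepsilon\le1$ and Fourier magnitude $\tilde y$. Its lags lie in $[-1,1]$ and have error at most $2\varepsilon$. Its coefficients have error at most $3\varepsilon$. For $\omega\in B$, the function $\tau\mapsto\tau^me^{\mathrm i\omega\tau}$ is $1.05m$-Lipschitz on $[-1,1]$. Hence $F=y^2-\tilde y^2$ satisfies $\sup_B|F^{(m)}|\le6k^2m\varepsilon$.

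By (19), the computable function $\tilde y^2+\Pi F$ is within $\frac\varepsilon2e^{-2N}$ of $y^2$ on $B$. Theorem 3.6 turns its values into an $(\varepsilon/2)$-accurate estimate. Repeating this $\lceil\log_2(1/\delta)\rceil$ times proves the theorem. ∎

### A.6. Proof of Corollary 3.8

In both parts the separation exceeds $w$, so (A2) holds with $q=1$ and $p=8$. Theorem 3.6 gives the sample bound.

In part 2, the order of the sources is preserved, and every outer source is among those that were moved. There are at most $64k^4$ pairs $I\ne J$ in which $I$ has two moved indices. Consider the difference of their sums.

If all moved positions cancel, what remains is a difference of two distinct positions. Its modulus is at least $\Delta/2\ge1/n$. Otherwise some moved position has a nonzero integer coefficient. Conditioning on the other positions, the modulus is below $1/n$ with probability at most $1/(n\varepsilon)$. A union bound completes the proof. ∎

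### A.7. Proof of Theorem 4.1

In case (c), each nontrivial difference of triple sums has norm below $1/n$ with probability $O(1/n)$. The positions are therefore generic with probability at least $0.99$.

Let $\boldsymbol\xi$ be a standard Gaussian vector. Choose constants $c$ and $\Lambda$ so that, with probability at least $0.99$, we have $\min_r|\xi_r|\ge c$ and $\|\boldsymbol\xi\|_1\le\Lambda-1$. Put

$$
\varepsilon=n^{-7}/600,\qquad\boldsymbol\xi^{(0)}=\boldsymbol\xi,\qquad\boldsymbol\xi^{(r)}=\boldsymbol\xi+\varepsilon\mathbf e_r\quad(1\le r\le d).
$$

We sample at the frequencies $\ell\boldsymbol\xi^{(r)}/(4\Lambda)$. Each line gives an instance of (1) with positions $\langle\boldsymbol\xi^{(r)},\mathbf t_j\rangle/\Lambda$, which lie in an interval of length $1$.

*Condition (A3).* For any $\mathbf a\ne0$, we have $\mathbb P(|\langle\boldsymbol\xi,\mathbf a\rangle|\le\gamma)\le\gamma/\|\mathbf a\|$. So with probability at least $0.99$, all nontrivial differences of triple sums have projections on $\boldsymbol\xi$ of modulus at least $6\varepsilon$. Passing to $\boldsymbol\xi^{(r)}$ changes each projection by at most $3\varepsilon$.

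All $d+1$ instances thus satisfy (A3), with $n$ replaced by $200\Lambda n^7$. They also order the sources in the same way and have the smaller end gap at the same end.

*Condition (A2).* We treat the three cases separately.

- **(a)** Take $w=\Delta$. A slab of thickness $O(\Delta)$ contains $O(\Delta^{1-d})$ sources, by comparing volumes. This bounds $q$. An outer source at the upper end has a projection on $\boldsymbol\xi$ at most $O(\Delta)$ below the second largest one. Lemma B.3, applied to $\pm\boldsymbol\xi$, gives $p=O(\Delta^{-(d-1)/2})$ with probability at least $0.96$. Hence $pq/w=O(\Delta^{-(3d-1)/2})$.

- **(b)** Keep $w$ and $q$ as in (a). The function $\langle\boldsymbol\xi,\cdot\rangle$ attains its extremes on the cube at two vertices, and each vertex has two sources within distance $O(\Delta)$. Since $\min_r|\xi_r|\ge c$, all outer sources lie within $O(\Delta)$ of these vertices. So $p=O(1)$. The covering assumption gives $\Delta^{-d}=O(k)$, and hence $pq/w=O(k)$.

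- **(c)** Take $w=(\log k)/k$. The projected positions are independent and have bounded densities. A Chernoff bound over $O(k)$ intervals gives $q=O(\log k)$ with probability at least $0.99$. With $p=6q+2$, we get $pq/w=O(k\log k)$.

In each case the total failure probability is below $0.1$.

Run EBP on each line with accuracy $\delta\varepsilon/(2d\Lambda)$. By the normalization (11), the outputs have a common ordering and orientation. Subtracting the output for $\boldsymbol\xi^{(0)}$ from that for $\boldsymbol\xi^{(r)}$ and multiplying by $\Lambda/\varepsilon$ gives the $r$-th coordinates of all sources, up to one common translation and reflection. Any one of the outputs supplies the amplitudes. ∎

## B. Auxiliary lemmas

### B.1. Border lags

**Lemma B.1.** *For an admissible signal, two different border pairs have lags at least $1/n$ apart, unless both are diagonal. Every interval of length $w$ contains at most $Q$ border lags.*

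*Proof.* Write

$$
\tau_{ij}-\tau_{i'j'}=(t_1+t_i+t_{j'})-(t_1+t_j+t_{i'}).
$$

One of the triples has two outer indices. The triples agree only if $(i,j)=(i',j')$, or if $i=j$ and $i'=j'$. In all other cases (A3) applies.

The border lags lie in $2p$ translated or reflected copies of $\{t_1,\dots,t_k\}$. The second claim now follows from (A2). ∎

### B.2. Interpolation

We use the following bound of Moitra (2015). If $f_1,\dots,f_r\in\mathbb R/\mathbb Z$ are $\gamma$-separated and $R>1+1/\gamma$, then the matrix $(e^{2\pi\mathrm i\ell f_j})_{0\le\ell<R,\ j\le r}$ has smallest singular value at least $\sqrt{R-1-1/\gamma}$. Products of interpolants are used in a similar way by Li & Liao (2021).

**Lemma B.2.** *Let $\mathcal T\subset[-1,1]$ be $1/n$-separated, with at most $Q$ points in any closed interval of length $w$. For each $s\in[-1,1]$ there is $\mathbf u_s\in\mathbb C^{M+1}$ such that $\mathbf u_s^*\boldsymbol\phi(s)=1$, $\mathbf u_s^*\boldsymbol\phi(\tau)=0$ for all $\tau\in\mathcal T\setminus\{s\}$, and*

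$$
\|\mathbf u_s\|\le\frac{K}{\min\{1,\ n\operatorname{dist}(s,\mathcal T\setminus\{s\})\}}.
$$

*In particular, $\|\mathbf u_s\|\le K$ for $s\in\mathcal T$.*

*Proof.* Write $z_\tau=e^{\mathrm i\tau/4}$. We construct a polynomial that equals $1$ at $z_s$ and vanishes at the other $z_\tau$. We bound the $\ell_1$-norm of its coefficients, which is submultiplicative.

At most $2Q$ points $\tau\ne s$ satisfy $|\tau-s|\le w$. For each of them, take the factor $(z-z_\tau)/(z_s-z_\tau)$. Its norm is at most $10/|s-\tau|$. All but at most one of these points are at distance at least $1/(2n)$ from $s$. The product of these factors therefore has norm at most

$$
(20n)^{2Q}\big/\min\{1,\ n\operatorname{dist}(s,\mathcal T\setminus\{s\})\}.
$$

Sort the remaining points and divide them into $Q$ classes by rank modulo $Q$. Each class, together with $s$, is $w$-separated. Apply Moitra's bound with $\gamma=w/(8\pi)$ and $R=\lceil54/w\rceil$, for which $R-1-1/\gamma\ge R/2$. It gives a polynomial of degree below $R$ that equals $1$ at $z_s$ and vanishes on the class. Its coefficients have $\ell_2$-norm at most $\sqrt{2/R}$, and so $\ell_1$-norm at most $\sqrt2$.

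The product of all the factors has degree at most $2Q+54Q/w\le M$. By (6), its conjugated coefficient vector is the required $\mathbf u_s$. ∎

### B.3. Nearly extreme points

**Lemma B.3.** *Let $\mathbf t_1,\dots,\mathbf t_k\in[0,1]^d$ be at mutual distance at least $\Delta\le1$. Let $\boldsymbol\xi$ be standard Gaussian, and let $B$ be a constant. With probability at least $0.98$, only $O(\Delta^{-(d-1)/2})$ of the projections $\langle\boldsymbol\xi,\mathbf t_j\rangle$ are at least the second largest projection minus $B\Delta$.*

*Proof.* Let $a$ be the index of the largest projection, and let $S$ contain the other indices being counted. Define

$$
h(\boldsymbol\xi)=\max_{i\ne j}\langle\boldsymbol\xi,\mathbf t_i+\mathbf t_j\rangle .
$$

Fix a coordinate vector $\mathbf e$ and put $\rho=\sqrt\Delta$. For $j,j'\in S$, testing the maxima with the pairs $(a,j)$ and $(a,j')$ gives

$$
h(\boldsymbol\xi+\rho\mathbf e)+h(\boldsymbol\xi-\rho\mathbf e)-2h(\boldsymbol\xi)\ge\rho\langle\mathbf e,\mathbf t_j-\mathbf t_{j'}\rangle-2B\Delta. \tag{20}
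$$

The function $h$ is $2$-Lipschitz in the direction $\mathbf e$. By Gaussian integration by parts, $u\mapsto\mathbb Eh(\boldsymbol\xi+u\mathbf e)$ has second derivative at most $2$. The left-hand side of (20) therefore has expectation at most $2\rho^2$, and so

$$
\mathbb E\max_{j,j'\in S}\langle\mathbf e,\mathbf t_j-\mathbf t_{j'}\rangle\le(2+2B)\sqrt\Delta .
$$

Sum over the $d$ coordinates and apply Markov's inequality. With probability at least $0.99$, the points indexed by $S$ have diameter $O(\sqrt\Delta)$. With probability at least $0.99$, $\|\boldsymbol\xi\|$ is bounded below by a constant, and then these points lie in a slab of thickness $O(\Delta)$.

On both events, the disjoint open balls of radius $\Delta/2$ around these points lie in a set of volume $O(\Delta^{(d-1)/2}\cdot\Delta)$. Dividing by the volume of one ball proves the claim. ∎
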